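# Learning from Positive and Unlabeled Data When Both Classes Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

*Positive-unlabeled* (PU) *learning* tolerates an arbitrary shift of the positive class if the negative class stays fixed. In practice, negative classes drift too. This paper shows that both classes may shift arbitrarily and repeatedly, provided they do not shift in the same time step. The learner need not be told which class moved, and the target concept may change at every step.

Consider separable tasks with known, stable priors and a fixed hypothesis class of finite VC dimension. One labeled-positive set and $n$ unlabeled examples per step give error $\tilde O(\sqrt{T/n}+T/n^{2/3})$ through $T$ shifts. We prove a matching lower bound for every class of VC dimension at least four. A labeled set therefore lasts for about $n^{2/3}$ arbitrary shifts and, in the worst case, no longer. We also show that the cost of simultaneous drift is governed by the *slower* class at each step, and that random pauses in the negative drift can stop this cost from accumulating.

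## 1 Introduction

*Positive-unlabeled* (PU) *learning* builds a binary classifier without labeled negative examples. Its standard form requires the labeled positives to represent the positives seen at test time.

*Arbitrary-positive, unlabeled* (aPU) *learning* [1, 2] drops this requirement and fixes the negative class-conditional distribution instead. Hammoudeh and Lowd [1] give consistent aPU methods, with the aim of avoiding relabeling after drift. They note that learning is impossible, without further data or assumptions, once both classes shift. They leave open whether the fixed negative class has a weaker but statistically sound replacement.

This paper gives such a replacement. We call drift *asynchronous* if at most one class changes between consecutive unlabeled sets. Each change may be arbitrarily large, so after two steps neither class need share any support with the training data. Two settings motivate this model:

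1. **Machine-Generated Text Detection**: The positive class jumps when a new language model is released. Human writing drifts between releases. PU methods are already used for this task [3].
2. **Adversarial Filtering**: Attackers replace their campaigns abruptly. Benign traffic changes on its own schedule, e.g., after a product launch.

Asynchrony helps for a simple reason. Given the prior, unlabeled data reveal a classifier's false positive mass *minus* its false negative mass. If only one of the two can change at a time, holding their difference at zero holds both in place. The hard question is how long this can be maintained with finite samples.

We make four contributions. All proofs appear in the supplemental materials.

1. We extend recursive risk decomposition to any sequence of shifts. The resulting bounds charge only for the slower class at each step (Theorem 1).
2. Our main result is a learner for asynchronous drift that needs neither the order of the shifts nor a fixed concept. It survives $n^{2/3}$ shifts, up to logarithms, whereas the plug-in guarantee ends at $\sqrt n$ (Theorem 2).
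3. For a fixed concept, we obtain the optimal long-horizon dependence on VC dimension and handle simultaneous drift with random pauses (Theorems 3 and 4).
4. We prove that no learner improves on the exponent $2/3$ (Theorem 5).

## 2 Positive-Unlabeled Learning over Time

At time $t\in\{0,\dots,T\}$, where $T\ge1$, the positive and negative class-conditionals are $P_t$ and $N_t$. The positive prior is $\pi_t\in(0,1)$ and the marginal is $U_t=\pi_tP_t+(1-\pi_t)N_t$. As in [1], the priors are known.

The learner receives a set $\mathcal X_{\rm p}$ of $n_{\rm p}$ examples from $P_0$ and $n$ unlabeled examples from each $U_t$. All examples are independent. No label is observed after time 0.

**Risk** Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers with VC dimension $d\ge 1$. We take $\mathcal H$ countable to avoid measurability issues, and write $U(h)$ for $U(\{h=1\})$. The false negative mass, false positive mass and risk are
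$$a_t(h)=\pi_tP_t(1-h),\qquad b_t(h)=(1-\pi_t)N_t(h),\qquad R_t(h)=a_t(h)+b_t(h).$$
The PU decomposition of du Plessis et al. [4] can be written as
$$v_t(h):=U_t(h)-\pi_t=b_t(h)-a_t(h).\tag{1}$$
We call $v_t(h)$ the *imbalance*. Estimating it requires no labels.

## 3 Asynchronous Positive-Unlabeled Learning

Define the *simultaneous shift* $\kappa$ and the *prior variation* $\Gamma$ by
$$\kappa_t=\min\{\mathrm{TV}(P_{t-1},P_t),\mathrm{TV}(N_{t-1},N_t)\},\qquad\kappa=\sum_{t=1}^T\kappa_t,$$
$$\gamma_t=\exp|\operatorname{logit}\pi_t-\operatorname{logit}\pi_{t-1}|,\qquad\Gamma=\prod_{t=1}^T\gamma_t .$$
Constant priors give $\Gamma=1$. The *order* records which class attains the minimum in each $\kappa_t$, with ties broken arbitrarily. Drift is *asynchronous* if $\kappa=0$.

aPU learning is the case $T=1$ with $N_0=N_1$. Asynchrony also arises without any fixed class. If each class jumps at $j$ uniformly random steps, chosen independently of the other class, then $\kappa=0$ with probability at least $1-j^2/T$.

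The sequence is *separable* if each $t$ has some $f_t\in\mathcal H$ with $R_t(f_t)=0$. It has a *common separator* if one $f$ works for all $t$.

Throughout, $C$ and $c$ are positive absolute constants, $\delta\in(0,1)$, and $\Lambda=\log(4nn_{\rm p}T/\delta)$. We write $A\lesssim B$ for $A\le(C\Gamma\Lambda)^CB$.

### 3.1 Relating Asynchronous Drift and Earlier Adaptation Methods

*Gradual domain adaptation* also uses one labeled domain and a sequence of unlabeled ones. Kumar et al. [5] bound the error of self-training by a quantity exponential in $T$. Wang et al. [6] and He et al. [7] give bounds containing $T\Delta+T/\sqrt n$, where $\Delta$ is the average Wasserstein shift. These bounds charge for the movement of either class, so they give no guarantee for arbitrary jumps. Our assumptions and theirs are incomparable, since we use total variation and known priors.

Fitting class proportions is the basis of *learning from label proportions* [8, 9]. Guarantees there typically exploit different proportions with shared class-conditionals. Here all proportions may be equal and both class-conditionals change. Saengkyongam et al. [10] penalize variation in a regressor's mean prediction across unlabeled environments under additive perturbations. Asynchrony can be viewed as a class-wise form of sparse mechanism shift [11].

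Our proofs use the classical ideas of split-sample quadratic estimation [12], determinant-maximizing designs [13], chaining, and Assouad's method [14].

### 3.2 Comparing Variations of the Problem

Table 1 summarizes our results.

**Table 1:** Unlabeled examples per step for small constant excess risk, with $d$ fixed and constant priors.

| Drift | Order | Classes | Examples per step |
|---|---|---|---|
| Asynchronous | Known | Unrestricted | $O(T)$ |
| Asynchronous | Unknown | Separable | $\tilde\Theta(T^{3/2})$ |
| Asynchronous | Unknown | Unrestricted | Impossible |
| Simultaneous | Either | Separable | Impossible |

For the third row, let the priors be $1/2$ and let $P_0=N_0$ be uniform on $\{1,2\}$. One class jumps to the point 1, and then the other jumps to the point 2. The two possible orders give identically distributed data and opposite final labels.

## 4 Recursive Risk Estimation across Many Shifts

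Since the concept may change, we work with *paths* $h=(h_0,\dots,h_T)\in\mathcal H^{T+1}$. Write $v(h)=(v_t(h_t))_t$.

A path may freely relabel a region that is empty just before or just after a step. With $D_+=\{h_{t-1}=0,h_t=1\}$ and $D_-=\{h_{t-1}=1,h_t=0\}$, define the *relabeling cost*
$$o_t(h)=\sum_{D\in\{D_+,D_-\}}\min\{U_{t-1}(D),U_t(D)\}.$$

**Lemma 1.** *Fix $s\le t$. There are $\beta\in[0,2\Gamma]$ and $\sigma_s,\dots,\sigma_t\in[-2\Gamma,2\Gamma]$, determined by the priors and the order, such that every path satisfies*
$$\Big|R_t(h_t)-\beta a_s(h_s)-\sum_{i=s}^t\sigma_iv_i(h_i)\Big|\le2\Gamma\sum_{i=s+1}^t\big(o_i(h)+3\kappa_i\big).\tag{2}$$
*Also, for every step $i\ge1$,*
$$o_i(h)\le2\kappa_i+\Gamma\big(R_{i-1}(h_{i-1})+R_i(h_i)\big).\tag{3}$$

This yields two simple learners. Hats denote empirical versions.

**Theorem 1.** *The following hold for every drift sequence.*

*(a) Suppose the order is known, and take $\beta,\sigma$ for $(s,t)=(0,T)$. A minimizer $\hat h\in\mathcal H$ of $\beta\hat a_0(h)+\sum_t\sigma_t\hat v_t(h)$ satisfies*
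$$\mathbb E R_T(\hat h)-\inf_{\mathcal H}R_T\le C\Gamma\Big(\kappa+\sqrt{d/n_{\rm p}}+\sqrt{dT/n}\Big).$$

*(b) Without the order, a path $\hat h$ minimizing $\hat a_0(h_0)+\|\hat v(h)\|_1+\sum_t\hat o_t(h)$ satisfies*
$$\mathbb E\max_tR_t(\hat h_t)\le C\Gamma^2\Big(\kappa+\sum_t\inf_{\mathcal H}R_t+\sqrt{d/n_{\rm p}}+T\sqrt{d/n}\Big).$$

For $T=1$ and a fixed negative class, the estimator in (a) is the uncorrected PURR estimator of [1] with zero-one loss. Neither bound depends on how far the faster class moves.

## 5 Learning without Knowing Which Class Moved

In Theorem 1(a), sampling errors cancel across time. In Theorem 1(b) they add up, because the unknown signs $\sigma_t$ are replaced by absolute values. Is that loss necessary? Only part of it is.

**Theorem 2.** *There is a learner, not given the order, with the following guarantee. For every asynchronous separable sequence, with probability at least $1-\delta$, it returns a path satisfying*
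$$\max_{t}R_t(\hat h_t)\lesssim\frac d{n_{\rm p}}+\sqrt{\frac{dT}n}+T\Big(\frac dn\Big)^{2/3}.$$

For bounded $\Gamma$, error $\varepsilon$ therefore needs only $\tilde O(d/\varepsilon)$ labeled examples in total. It needs $\tilde O(dT/\varepsilon^2+d(T/\varepsilon)^{3/2})$ unlabeled examples per step.

The exponent has a short heuristic explanation. An imbalance of size $\epsilon\ll n^{-1/2}$ is invisible in any one unlabeled set. However, $T$ such imbalances become visible in an unbiased estimate of $\|v\|_2^2$ once $T\epsilon^2$ exceeds $\sqrt T/n$. Undetected imbalances can thus add up to $T\epsilon\approx T^{3/4}/\sqrt n$, which is constant at $T\approx n^{2/3}$.

This argument concerns one path. A changing concept allows exponentially many paths, and minimizing over them restores the bias that was just removed. The learner overcomes this in three steps.

### Step #1: Restrict the Candidate Paths

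Keep the paths that accept all of $\mathcal X_{\rm p}$ at time 0 and have near-zero relabeling cost. By Eq. (2), their risks are governed by the same unknown linear functional $\langle\sigma,v(h)\rangle$.

### Step #2: Discount Harmless Imbalances

If two candidates agree at both ends of a time window, the difference of their imbalance vectors is nearly orthogonal to $\sigma$. Such differences are harmless and need not be tested. We learn a matrix $0\prec Q\preceq I$ that shrinks all of them for nearby paths while preserving sensitivity in the direction $\sigma$. This requires no knowledge of $\sigma$.

Given estimates $\hat v,\hat v'$ from independent data, score each path by
$$S_Q(h)=\langle\hat v(h),Q\hat v'(h)\rangle.\tag{4}$$
This is unbiased for $\|v(h)\|_Q^2:=\langle v(h),Qv(h)\rangle$. Because $Q$ absorbs fine differences between paths, it suffices to score a coarse set of representatives.

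### Step #3: Prune and Repeat

For each window and starting classifier, select the representative with the smallest score. Delete the paths with that start which end far from the selected one. The survivors form a family with smaller covering numbers, so the next round is more accurate. After $O(\log\log n)$ rounds, return any survivor.

## 6 Simultaneous Shifts with a Common Separator

With a common separator, Steps #2 and #3 simplify. Take $Q=I$ and minimize Eq. (4) once over a finite net of classifiers that accept $\mathcal X_{\rm p}$. Section B.3 defines the net. Call the result $\hat g$.

**Theorem 3.** *For every sequence with a common separator, with probability at least $1-\delta$,*
$$\max_tR_t(\hat g)\lesssim\kappa+\frac d{n_{\rm p}}+\sqrt{\frac{dT}n}+T\Big(\frac d{n^2}\Big)^{1/3}.$$

**What if both classes move in most steps?** If the negative class moves by $\rho$ per step, $\kappa$ can reach $T\rho$. That worst case requires coordination between the classes, which random timing disrupts.

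Fix a constant prior and any sequences $P_0,\dots,P_T$ and $N^{(0)},\dots,N^{(T)}$ with a common separator. Suppose $\mathrm{TV}(N^{(j-1)},N^{(j)})\le\rho$ for some $\rho>0$. The negative class starts at $N^{(0)}$. At each step it independently pauses with probability $p>0$, and otherwise advances to its next distribution. The learner knows neither the pauses, $p$, nor $\rho$.

**Theorem 4.** *In this model, with probability at least $1-\delta$,*
$$\max_tR_t(\hat g)\lesssim p^{-4/3}\Big(\rho d+\frac d{n_{\rm p}}+\sqrt{\frac{dT}n}+T\Big(\frac d{n^2}\Big)^{1/3}\Big).$$

The total drift $T\rho$ no longer appears. The fixed-negative assumption is the case $p=1$.

## 7 Limits of Learning without New Labels

**Theorem 5.** *Let $\mathcal H$ be any class of VC dimension $d\ge4$. Consider any learner that is not given the order, possibly randomized and with output outside $\mathcal H$. In each case below, some sequence with a common separator forces the stated expected risk at time $T$.*

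*(a) With priors $1/2$, $\kappa=0$ and $T\ge2d$: at least $c\min\{1,\sqrt{dT/n}\}$.*

*(b) Under the same conditions: at least $c\min\{1,\ T(d/n^2)^{1/3},\ T^2/(d^2n)\}$.*

*(c) With priors $1/2$ and any prescribed $\kappa\in[0,1]$: at least $\kappa/2$.*

*(d) With $\kappa=0$, priors alternating between $1/3$ and $2/3$, and $n_{\rm p}\le2^{T-1}$: at least $1/6$.*

*Parts (a)–(c) hold even if $P_0$ and $N_0$ are known exactly.*

**Corollary 1.** *Fix a class of finite VC dimension at least four. Let the priors be $1/2$, $n_{\rm p}=n$ and $T\ge8$. Up to logarithmic factors, the minimax risk at time $T$ over asynchronous separable sequences is of order*
$$\min\Big\{1,\ \sqrt{T/n}+T/n^{2/3}\Big\}.$$
*The same rate holds over those sequences that have a common separator.*

### 7.1 Discussion

By Corollary 1, letting the concept change at every step costs nothing in the exponents of $T$ and $n$. With a common separator and $T\ge d^{7/3}n^{1/3}$, Theorems 3 and 5(b) also match in $d$. For a changing concept, the long-horizon dependence on $d$ lies between $d^{1/3}$ and $d^{2/3}$, and we do not determine it.

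Theorem 5(c) shows that the $\kappa$ term is necessary. In Theorem 5(d) we have $\Gamma=4^T$, so polynomial dependence on $\Gamma$ is necessary too.

Our results are statistical. We make no claim of computational efficiency and report no experiments.

## 8 Conclusions

The fixed negative class in aPU learning can be replaced by the requirement that the classes change at different times. For separable tasks with known, stable priors, the learner needs no further knowledge of those changes. One labeled set then lasts for $\tilde\Theta(n^{2/3})$ arbitrary shifts. Attaining this rate efficiently remains open.

## 9 Broader Impact

Less frequent relabeling could make abuse detection cheaper to maintain. It could do the same for surveillance. Our guarantees rely on accurate priors, and an attacker who synchronizes with benign drift can defeat them by Theorem 5(c). They do not remove the need to audit deployed systems.

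---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $a_t,\ b_t,\ R_t$ | False negative mass, false positive mass, risk |
| $v_t,\ o_t$ | Imbalance, relabeling cost |
| $\kappa,\ \Gamma$ | Simultaneous shift, prior variation |
| $\beta,\ \sigma$ | Coefficients in Lemma 1 |
| $m,\ \alpha$ | Fold size and resolution (Section B.3) |
| $f^\circ$ | Approximation of the true path in a finite net |
| $\tau$ | Number of time points in a window |

## B Proofs

Besides Hoeffding's and Bernstein's inequalities, we use four standard facts about a class of sets with VC dimension $d$ [15, 16].

- **(V1)** It induces at most $(k+1)^d$ patterns on $k$ points.
- **(V2)** Its Rademacher average on any $k$ points is at most $C\sqrt{d/k}$.
- **(V3)** Take $k$ i.i.d. examples from $U$, and let $\alpha\ge C(d\log(2k)+\log(1/\delta))/k$. With probability at least $1-\delta$, every set $D$ in the class satisfies $|\hat U(D)-U(D)|\le\sqrt{\alpha U(D)}+\alpha$.
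- **(V4)** Under any probability measure and for $\epsilon\in(0,1)$, it has an $L^1$ $\epsilon$-cover of size at most $(C/\epsilon)^{Cd}$.

The classes of sets $\{h=0,h'=1\}$ and $\{h\ne h'\}$, with $h,h'\in\mathcal H$, have VC dimension $O(d)$.

### B.1 Proof of Lemma 1

Suppose the negative class attains $\kappa_i$, and set $\gamma=(1-\pi_i)/(1-\pi_{i-1})$. Both $\gamma$ and $1/\gamma$ are at most $\gamma_i$. For any set $D$, the quantity $(1-\pi_i)N_i(D)$ is at most $U_i(D)$ and at most $\gamma_iU_{i-1}(D)+\kappa_i$. Applying this to $D_+$ and $D_-$ gives
$$|b_i(h_i)-\gamma b_{i-1}(h_{i-1})|\le(1-\pi_i)N_i(h_i\ne h_{i-1})+\kappa_i\le\gamma_io_i(h)+3\kappa_i.$$
If the positive class attains $\kappa_i$, the same final bound holds with $a$ in place of $b$ and $\gamma=\pi_i/\pi_{i-1}$.

Set $\tilde a_s=a_s(h_s)$ and $\tilde b_s=\tilde a_s+v_s(h_s)$. Continue recursively:

- If the negative class attains $\kappa_i$, set $\tilde b_i=\gamma\tilde b_{i-1}$ and $\tilde a_i=\tilde b_i-v_i(h_i)$.
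- Otherwise, set $\tilde a_i=\gamma\tilde a_{i-1}$ and $\tilde b_i=\tilde a_i+v_i(h_i)$.

By induction, $\tilde a_t$ and $\tilde b_t$ are linear combinations of $a_s(h_s)$ and the $v_i(h_i)$. All coefficients have magnitude at most $\Gamma$, and that of $a_s(h_s)$ is positive.

By Eq. (1), $a_i(h_i)-\tilde a_i=b_i(h_i)-\tilde b_i$. This common error $e_i$ satisfies $e_s=0$ and $|e_i|\le\gamma_i|e_{i-1}|+\gamma_io_i(h)+3\kappa_i$. Since $R_t(h_t)=\tilde a_t+\tilde b_t+2e_t$, Eq. (2) follows.

For Eq. (3), suppose again that the negative class attains $\kappa_i$. Then
$$U_{i-1}(D_+)\le a_{i-1}(h_{i-1})+\gamma_ib_i(h_i)+\kappa_i,\qquad U_i(D_-)\le a_i(h_i)+\gamma_ib_{i-1}(h_{i-1})+\kappa_i.$$
Add these inequalities. The other case follows by exchanging the classes. ∎

### B.2 Proof of Theorem 1

(a) A constant path has zero relabeling cost. By Eq. (2), the population objective is within $6\Gamma\kappa$ of $R_T$. Symmetrization, contraction and (V2) bound the expected uniform estimation error by $C\Gamma(\sqrt{d/n_{\rm p}}+\sqrt{dT/n})$. Here (V2) is applied to all $n(T+1)$ unlabeled points together. The excess risk is at most twice the sum of the two errors.

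(b) Let $J$ be the population objective. Eq. (2) gives $\max_tR_t(h_t)\le2\Gamma(J(h)+3\kappa)$. Eq. (3) and $|v_t|\le R_t$ give $J(f)\le2\kappa+4\Gamma\sum_tR_t(f_t)$ for every path $f$. Applying (V2) to each term gives
$$\mathbb E\sup_h|\hat J(h)-J(h)|\le C\big(\sqrt{d/n_{\rm p}}+T\sqrt{d/n}\big).$$
Combine these with $J(\hat h)\le\inf_fJ(f)+2\sup_h|\hat J(h)-J(h)|$. ∎

### B.3 Preliminaries for Theorems 2–4

Split each unlabeled set into $O(\Lambda^2)$ folds of size $m$. Put $\alpha=C_0d\Lambda/m$ for a large constant $C_0$, so $\alpha\lesssim d/n$. We may assume $m\ge1$ and $(T+1)\alpha\le1$, since otherwise the claimed bounds are trivial.

Each probabilistic estimate below is applied with failure probability $e^{-C\Lambda}$. A union bound over folds, windows and rounds then gives total failure probability at most $\delta$. All hidden factors are computable from $\Gamma$ and $\Lambda$, so the learner can use them in thresholds.

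We work on the event that (V3) holds in every fold and at every time for the sets $\{h=0,h'=1\}$ and $\{h\neq h'\}$. In particular, these sets satisfy
$$\hat U_t(D)\le2U_t(D)+2\alpha,\qquad U_t(D)\le2\hat U_t(D)+3\alpha.\tag{5}$$
By (V3) on $\mathcal X_{\rm p}$, every $h\in\mathcal H$ that accepts all of $\mathcal X_{\rm p}$ has $a_0(h)\lesssim e_{\rm p}:=d/n_{\rm p}$.

**The net** Let $\mathcal H_0$ contain one hypothesis for each pattern on the union of $\mathcal X_{\rm p}$ and all first folds. By (V1), $\log|\mathcal H_0|\le d\Lambda$. Let $f_t^\circ$ represent the pattern of $f_t$. Then $f_0^\circ$ accepts $\mathcal X_{\rm p}$ almost surely, and Eq. (5) gives
$$|v_t(f_t^\circ)|\le R_t(f_t^\circ)\le3\alpha.\tag{6}$$

**The score** Restrict all vectors to a window of $\tau$ time points. For two fresh folds, write $\hat v=v+\xi$ and $\hat v'=v+\xi'$. Then
$$S_Q(h)=\|v(h)\|_Q^2+L(h)+W(h),\tag{7}$$
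where $L(h)=\langle Qv(h),\xi(h)+\xi'(h)\rangle$ and $W(h)=\langle\xi(h),Q\xi'(h)\rangle$.

**Lemma 2.** *Fix $0\preceq Q\preceq I$ and paths $h,h'$ with $U_i(h_i\ne h_i')\le r$ throughout the window. Let $u\ge1$ and $\tau+u\le m$. With probability at least $1-Ce^{-u}$,*
$$|L(h)|\le C\|v(h)\|_Q\sqrt{u/m},\qquad|W(h)-W(h')|\le C\big(\sqrt{r\tau u}+u\big)/m.$$

*Proof.* The first bound is Hoeffding's inequality, since $\|Qv\|_2\le\|v\|_Q$.

For the second, assume $r\le1$ and write
$$W(h)-W(h')=\langle\xi(h)-\xi(h'),Q\xi'(h)\rangle+\langle Q\xi(h'),\xi'(h)-\xi'(h')\rangle.$$
The coordinates of $\xi'(h)$ are independent and sub-Gaussian with variance proxy $1/(4m)$. Hence $\mathbb E\exp(m\xi_i'(h)^2)\le\sqrt2$. By Markov's inequality, $\|\xi'(h)\|_2^2\le(\tau+u)/m\le1$ with probability at least $1-e^{-u}$.

Condition on such a second fold. The first inner product is then a sum of independent centered terms. Each is bounded by $2/m$, and their total variance is at most $r(\tau+u)/m^2$. Bernstein's inequality gives the claimed bound. The second inner product is handled in the same way. ∎

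We only use $u=O(d\Lambda\tau)$. The condition $\tau+u\le m$ then follows from $(T+1)\alpha\le1$ when $C_0$ is large.

### B.4 Proof of Theorem 2

We may also assume $T+1\le\alpha^{-2/3}$, since otherwise the bound is trivial.

**Candidate paths** Let $\mathcal F_0$ contain the paths in $\mathcal H_0^{T+1}$ for which $h_0$ accepts $\mathcal X_{\rm p}$ and every first-fold cost satisfies $\hat o_t(h)\le16\Gamma\alpha$. By Eqs. (3), (5) and (6), $f^\circ\in\mathcal F_0$, and all $h\in\mathcal F_0$ have $o_t(h)\lesssim\alpha$. For a window $[s,t]$ with $\tau=t-s+1$, Lemma 1 therefore gives
$$|R_t(h_t)-\beta a_s(h_s)-\langle\sigma,v(h)\rangle|\lesssim\tau\alpha\qquad\text{for all }h\in\mathcal F_0.\tag{8}$$

**Target radius** Define
$$\ell(\tau)=\min\{\tau,\lfloor\alpha^{-1/3}\rfloor\},\qquad r(\tau)=\tau\sqrt{\alpha/\ell(\tau)}.$$
The function $r$ is nondecreasing, $r(\tau)/\tau$ is nonincreasing, and $\sqrt\alpha\le r(\tau)\le\sqrt{\tau\alpha}+2\tau\alpha^{2/3}$. For $\tau\le T+1$ and $\ell=\ell(\tau)$,
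$$r(\ell)\le1/\ell,\qquad\tau\alpha\le2r(\ell),\qquad\tau\alpha^{2/3}\le r(\tau),\qquad\alpha\tau/\ell=r(\tau)^2/\tau.\tag{9}$$
The first and third relations use $\ell^3\alpha\le1$. The second follows from $\tau\alpha\le1$ when $\ell=\tau$, and from $\tau\alpha\le\alpha^{1/3}$ otherwise.

For $K\ge1$, call $\mathcal F\subseteq\mathcal F_0$ *$K$-rigid* if it contains $f^\circ$ and the following hold for all $h,h'\in\mathcal F$ and $s\le t$:

- **(R1)** If $h_s=h_s'$, then $U_t(h_t\ne h_t')\le Kr(t-s+1)$.
- **(R2)** $U_t(h_t\ne h_t')\le K(e_{\rm p}+r(t+1))$.

The family $\mathcal F_0$ is trivially $\alpha^{-1/2}$-rigid. We show that one round of pruning replaces $K$ by its square root, up to hidden factors.

Fix a $K$-rigid $\mathcal F$, condition on all data used so far, and fix a window $[s,t]$. The *$x$-skeleton* of a path consists of its classifiers at time $t$ and at the times $s,s+x,s+2x,\dots$ in the window. For $x\le2\tau$, there are at most $\exp(Cd\Lambda\tau/x)$ such skeletons. By (R1), paths of $\mathcal F$ with the same $x$-skeleton disagree on mass at most $Kr(x)$ at each time in the window.

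**Lemma 3.** *Using $O(\Lambda)$ fresh folds, the learner can construct $0\prec Q\preceq I$ such that, with high probability,*
$$\|\sigma\|_{Q^{-1}}\lesssim\sqrt\tau\qquad\text{and}\qquad\|v(h)-v(h')\|_Q\lesssim r(\tau)\sqrt{K/\tau}$$
*for all $h,h'\in\mathcal F$ with the same $\ell$-skeleton.*

*Proof.* For such a pair $z=(h,h')$, put $w(z)=v(h)-v(h')$. Let $w^j(z)\in[-1,1]^\tau$ be its estimate on the $j$th fresh fold. Applying (V3) coordinatewise gives, for all $j$ and $z$,
$$\|w^j(z)-w(z)\|_2\le\eta:=4\sqrt{\tau\alpha Kr(\ell)}.$$
By Eq. (9), $\tau\alpha\le\eta\le4r(\tau)\sqrt{K/\tau}$. The two paths agree at $s$ and $t$, so Eq. (8) gives
$$|\langle\sigma,w(z)\rangle|\lesssim\eta.\tag{10}$$

*Construction.* Set $J=\lceil C\Lambda\rceil$, $\lambda=10J\eta$ and $M_0=\lambda^2I$. For a finite list $Z$ of pairs, with repetitions allowed, write $G^j(Z)=\sum_{z\in Z}w^j(z)w^j(z)^\top$. In iteration $j$, choose a list $Z_j$ maximizing
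$$\log\det\big(M_{j-1}+G^j(Z)\big)-(1+j/J)|Z|.$$
If $Z_j$ is empty, stop and return $Q=\lambda^2M_{j-1}^{-1}$. Otherwise set $M_j=M_{j-1}+G^{j+1}(Z_j)$. Thus a list is chosen with one fold and inserted using the next.

*Termination.* By the arithmetic–geometric mean inequality and $\lambda\ge1/n$, a list of length $k$ increases the log-determinant by at most $\tau\log(1+kn^2)$. Hence a maximizer exists, and $k_j:=|Z_j|$ is $O(\tau\Lambda)$.

For $A\succeq\lambda^2I$, the map
$$x\mapsto\log\det(A+xx^\top)=\log\det A+\log(1+\|x\|_{A^{-1}}^2)$$
is $(1/\lambda)$-Lipschitz. Replacing one vector $w^j(z)$ by $w^{j+1}(z)$ therefore changes any of our log-determinants by at most $2\eta/\lambda=1/(5J)$.

Starting from $M_{j-1}$, consider the gain in log-determinant from appending $Z_{j+1}$ to $Z_j$. With both lists evaluated on fold $j$, this gain is at most $(1+j/J)k_{j+1}$, by optimality of $Z_j$. With both evaluated on fold $j+1$, it is at least $(1+(j+1)/J)k_{j+1}$, by optimality of $Z_{j+1}$. The two gains differ by $2k_j+k_{j+1}$ vector replacements. Consequently,
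$$\frac{k_{j+1}}J\le\frac{2k_j+k_{j+1}}{5J},\qquad\text{so}\qquad k_{j+1}\le k_j/2.$$
The procedure stops within $J$ iterations, and $\sum_jk_j\lesssim\tau$.

*Second bound.* At termination, no one-element list beats the empty list. Thus $\log(1+\|w^j(z)\|^2_{M_{j-1}^{-1}})\le2$ for every $z$. This gives $\|w(z)\|_Q\le3\lambda+\eta\lesssim\eta$.

*First bound.* The list $Z_j$ is independent of fold $j+1$. For $z\in Z_j$, the variable $\langle\sigma,w^{j+1}(z)-w(z)\rangle$ is therefore a sum of conditionally independent centered terms. Each is bounded by $4\Gamma/m$, and their total variance is at most $4\Gamma^2\tau Kr(\ell)/m$. Bernstein's inequality, a union bound and Eq. (10) give $|\langle\sigma,w^{j+1}(z)\rangle|\lesssim\eta$ for all selected pairs. Hence
$$\|\sigma\|_{Q^{-1}}^2=\|\sigma\|_2^2+\lambda^{-2}\sum_j\sum_{z\in Z_j}\langle\sigma,w^{j+1}(z)\rangle^2\lesssim\tau.\qquad∎$$

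**Selection** Given a nonempty $\mathcal F'\subseteq\mathcal F$, fix one representative in $\mathcal F'$ for each of its $\ell$-skeletons. Using two further fresh folds, select the representative $\hat h$ minimizing $S_Q$.

**Lemma 4.** *Suppose that one of the following holds:*

*(i) $\mathcal F'=\{h\in\mathcal F:h_s=f_s^\circ\}$ and $\bar r=r(\tau)$;*

*(ii) $s=0$, $\mathcal F'=\mathcal F$ and $\bar r=e_{\rm p}+r(\tau)$.*

*Then $R_t(\hat h_t)\lesssim\sqrt K\,\bar r$ with high probability.*

*Proof.* We first control $W$ by chaining. Let $x_j=2^j\ell$ for $0\le j\le q$, where $\tau\le x_q<2\tau$. At each level $j$, fix a representative in $\mathcal F'$ for every $x_j$-skeleton, using the existing representatives at level 0. Link each representative at level $j<q$ to the representative of its $x_{j+1}$-skeleton. Link all level-$q$ representatives to one root path in $\mathcal F'$.

At most $\exp(Cd\Lambda\tau/x_j)$ links leave level $j$. For $j<q$, their endpoints disagree on mass at most $Kr(2x_j)$. Apply Lemma 2 with $u$ a large multiple of $d\Lambda\tau/x_j$, and take a union bound. Along each such link,
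$$|\Delta W|\lesssim\alpha\tau\Big(\sqrt{Kr(2x_j)/x_j}+1/x_j\Big)\lesssim\sqrt K\,\alpha\tau/\ell\le\sqrt K\,\bar r^2/\tau.$$
Here we used $r(2x_j)/(2x_j)\le r(\ell)/\ell\le\ell^{-2}$ and Eq. (9).

The endpoints of a link to the root disagree on mass at most $K\bar r$. This follows from (R1) in case (i) and from (R2) in case (ii). Lemma 2 with $u=O(d\Lambda)$ gives
$$|\Delta W|\lesssim\alpha\sqrt{K\bar r\tau}+\alpha\lesssim\sqrt K\,\bar r^2/\tau,$$
where the last step uses $\tau\alpha^{2/3}\le\bar r$ and $\alpha\le\alpha\tau/\ell$.

There are $O(\Lambda)$ levels. All level-0 representatives $h,h'$ therefore satisfy
$$|W(h)-W(h')|\lesssim\sqrt K\,\bar r^2/\tau,\qquad|L(h)|\lesssim\|v(h)\|_Q\,\bar r/\sqrt\tau.\tag{11}$$
The second estimate is the first part of Lemma 2 with $u=O(d\Lambda\tau/\ell)$.

Let $h^*$ represent the $\ell$-skeleton of $f^\circ$. Lemma 3 and Eq. (6) give $\|v(h^*)\|_Q\lesssim\bar r\sqrt{K/\tau}$. Substitute Eqs. (7) and (11) into $S_Q(\hat h)\le S_Q(h^*)$ to obtain
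$$\|v(\hat h)\|_Q^2\lesssim K\bar r^2/\tau+\|v(\hat h)\|_Q\,\bar r/\sqrt\tau.$$
Thus $\|v(\hat h)\|_Q\lesssim\bar r\sqrt{K/\tau}$.

In both cases $a_s(\hat h_s)\lesssim\bar r$. Eq. (8), the Cauchy–Schwarz inequality and Lemma 3 now give
$$R_t(\hat h_t)\lesssim\bar r+\|\sigma\|_{Q^{-1}}\|v(\hat h)\|_Q+\tau\alpha\lesssim\sqrt K\,\bar r.\qquad∎$$

**Pruning** The learner does not know $f_s^\circ$. For every window and every $g\in\mathcal H_0$, it therefore runs the selection on $\{h\in\mathcal F:h_s=g\}$, if nonempty, with $\bar r=r(\tau)$. It also runs case (ii) for every $t$. All runs share the same fresh folds. Only the $O(T^2)$ runs whose input contains $f^\circ$ need to succeed.

Let $A\sqrt K\bar r$ be the explicit bound in Lemma 4. For each run, delete from $\mathcal F$ every input path $h$ whose first-fold disagreement satisfies
$$\hat U_t(h_t\ne\hat h_t)>2A\sqrt K\bar r+8\alpha.$$
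By Lemma 4 and Eqs. (5) and (6), $f^\circ$ survives. By Eq. (5) and the triangle inequality, any two survivors from the same run disagree at time $t$ on mass $\lesssim\sqrt K\bar r$. This holds whether or not that run's input contained $f^\circ$. The surviving family is therefore $A'\sqrt K$-rigid, where $1\le A'\lesssim1$ does not depend on $K$.

Start from $K=\alpha^{-1/2}\le n$. After $i$ rounds, the rigidity parameter is at most $A'^2n^{2^{-i}}$. After $\lceil\log_2\log_2n\rceil$ rounds it is at most $2A'^2$, and $O(\Lambda^2)$ folds have been used. By (R2) and Eq. (6), every survivor has $\max_tR_t(h_t)\lesssim e_{\rm p}+r(T+1)$. This proves Theorem 2. ∎

### B.5 Proof of Theorem 3

Here $f^\circ$ is a constant path, and $\hat g$ minimizes $S_I$ on the window $[0,T]$ over the members of $\mathcal H_0$ that accept $\mathcal X_{\rm p}$. Put $\bar R=\max_tR_t(\hat g)$.

Apply Lemma 2 to every pair $(g,f^\circ)$ with $g\in\mathcal H_0$, taking $u=Cd\Lambda$ and $r=\max_tR_t(g)+3\alpha$. By Eq. (6), $\|v(f^\circ)\|_2^2\le9(T+1)\alpha^2\le9\alpha$. Eq. (7) and $S_I(\hat g)\le S_I(f^\circ)$ then give $\|v(\hat g)\|_2^2\lesssim(d+\sqrt{\bar RTd})/n$. Hence
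$$\|v(\hat g)\|_1\lesssim\sqrt{dT/n}+\bar R^{1/4}\big(T(d/n^2)^{1/3}\big)^{3/4}.\tag{12}$$
This estimate does not use $\kappa$.

Lemma 1 gives $\bar R\lesssim e_{\rm p}+\kappa+\|v(\hat g)\|_1$. Substitute Eq. (12), and absorb the factor $\bar R^{1/4}$ using $\bar R^{1/4}x\le\bar R/2+Cx^{4/3}$. ∎

### B.6 Proof of Theorem 4

Fix $g\in\mathcal H$ and suppress it from the notation. Let $I_t$ indicate a pause at step $t$, and put $Y_t=\min\{\rho,|a_t-b_{t-1}|\}$. Since the positive sequence is fixed in advance, $Y_t$ is determined by $I_1,\dots,I_{t-1}$.

We have $\min\{a_t,b_t\}\le b_{t-1}+Y_t$, and so
$$\max\{a_t,b_t\}\le\max\{a_{t-1},b_{t-1}\}+Y_t+|v_t|.$$
Therefore $R_t\le2(a_0+\|v\|_1+\sum_iY_i)$.

During a pause $b_t=b_{t-1}$, so $|v_t|\ge I_tY_t$. Also,
$$\mathbb E[e^{-I_tY_t/\rho}\mid I_1,\dots,I_{t-1}]=1-p(1-e^{-Y_t/\rho})\le e^{-pY_t/(2\rho)}.$$
Thus $\exp(\sum_t(p/2-I_t)Y_t/\rho)$ has expectation at most one. By Markov's inequality, with probability at least $1-e^{-u}$,
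$$\sum_tY_t\le\frac2p\big(\|v\|_1+\rho u\big).$$

Take a cover of $\mathcal H$ at radius $1/(n(2T+2)^2)$ under the average of all $P_t$ and $N^{(j)}$. It does not depend on the pauses, and by (V4) its log-size is $O(d\Lambda)$. Replacing a classifier by its cover point changes $a_0$, each $R_t$, and $\|v\|_1$ by at most $1/n$. A union bound gives
$$\max_tR_t(g)\lesssim a_0(g)+\big(\|v(g)\|_1+\rho d+1/n\big)/p\qquad\text{for all }g\in\mathcal H.$$
Eq. (12) holds conditionally on the pauses. Substitute it and absorb $\bar R^{1/4}$ as before. ∎

### B.7 Proof of Theorem 5

Let $k=\lfloor d/2\rfloor-1$, so $d/5\le k\le d/2$. From a shattered set, choose two *reservoirs* $z_+,z_-$ and $k$ pairs of *cells* $x_{i,+},x_{i,-}$. For $\omega\in\{\pm\}^k$, give $z_y$ the label $y$ and give $x_{i,y}$ the label $y\omega_i$. Some member of $\mathcal H$ realizes this labeling.

In parts (a)–(c), each reservoir initially has mass $1/2$ and the cells are empty. Time 0 therefore reveals nothing about $\omega$. A *transfer* moves mass to a cell from the reservoir with the same label. It preserves the prior and changes only one class. Nothing moves during unused steps.

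We use Assouad's argument with $\omega$ uniform. Suppose every cell ends with mass $\mu$, and flipping any one $\omega_i$ changes the law of the data by at most $1/2$ in total variation. Then each cell is misclassified with probability at least $1/4$, so
$$\mathbb ER_T\ge k\mu/2.\tag{13}$$
If the drift sequence is randomized, some realization attains this bound.

**(a)** Give each pair $B=\lfloor T/(2k)\rfloor$ slots of two steps. In each of its slots, transfer mass $s$ to $x_{i,+}$ and then to $x_{i,-}$, where
$$s=\min\{1/(4kB),\ 1/(4\sqrt{Bn})\}.$$
Each reservoir keeps mass at least $1/4$. Flipping $\omega_i$ changes only $B$ marginals, each by moving mass $s$ between the reservoirs. Bounding KL divergence by $\chi^2$ divergence, the total KL divergence is at most $8Bns^2\le1/2$. Pinsker's inequality and Eq. (13) with $\mu=Bs$ prove (a).

**(b)** We now hide which pair moves and which of its cells moves first. Let $B=\lfloor T/(4k)\rfloor$ and
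$$\theta=\min\Big\{\frac{(k/n^2)^{1/3}}{10B},\ \frac1{144kn},\ \frac1{4kB^2}\Big\}.$$
Step 1 transfers $\theta$ to every positive cell, and step 2 transfers $\theta$ to every negative cell.

Blocks $b=1,\dots,B-1$ follow, each with $2k$ slots of two steps. Independently in each block, assign the $k$ pairs to distinct slots uniformly at random. In its slot, pair $i$ receives mass $s=(2b+1)\theta$ in a uniformly chosen cell and then in the other cell. Block $b$ thus raises each cell's mass from $\theta b^2$ to $\theta(b+1)^2$. Each reservoir keeps mass at least $1/4$. Throughout block $b$, every point has mass at least $\theta b^2\ge s^2/(9\theta)$.

Fix $i$. Condition on the other coordinates of $\omega$ and on the slots and cell choices of all other pairs. The blocks remain independent. We bound the squared Hellinger distance $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ between the data laws for $\omega_i=\pm$. Step 1 contributes at most $2n\theta$, and step 2 contributes nothing.

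*Averaging over slots.* Within a block, pair $i$ occupies one of $k+1$ free slots uniformly. Let $\mathsf P_j^\pm$ be the law of the block's data when it occupies free slot $j$ and $\omega_i=\pm$. Put $D_j=\mathsf P_j^+-\mathsf P_j^-$ and $V_j=\mathsf P_j^++\mathsf P_j^-$. With $\int$ denoting summation over outcomes,
$$H^2_{\rm block}\le\frac1{k+1}\int\frac{(\sum_jD_j)^2}{\sum_lV_l}.$$

Swap $x_{i,+}$ and $x_{i,-}$ in the first unlabeled set of slot $j$. This exchanges $\mathsf P_j^+$ and $\mathsf P_j^-$. It preserves $\mathsf P_l^\pm$ for $l\ne j$, because under those laws the two cells have equal mass at that time. The swap therefore negates $D_j$ and fixes every other $D_l$ and the denominator. All cross terms vanish.

Moreover, $1/\sum_lV_l\le k^{-2}\sum_{l\ne j}1/V_l$. Each $V_l/2$ is an average of four product laws $\mathsf Z$, one for each value of $\omega_i$ and choice of first cell. By convexity,
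$$H^2_{\rm block}\le\frac1{2k}\max_{j\ne l}\max_{\mathsf Z}\int\frac{D_j^2}{\mathsf Z}.\tag{14}$$

*Evaluating the integral.* The integral in Eq. (14) factorizes over the block's $4k$ unlabeled sets.

Consider any set other than the first set of slot $j$. Its marginal is the same under $\mathsf P_j^+$ and $\mathsf P_j^-$, and differs from its marginal under $\mathsf Z$ by at most $s$ on each of four points. Their $\chi^2$ divergence is at most $36\theta$, so this set contributes a factor of at most $e^{36n\theta}$.

For the first set of slot $j$, let $q$ be the marginal under $\mathsf Z$. It gives equal mass to the two cells of pair $i$, and equal mass to the two reservoirs. Let $p_{y,y'}$ be the marginal just after mass $s$ has moved from $z_{y'}$ to $x_{i,y}$. The corresponding factor of $D_j$ is $\frac12\sum_{y,y'}yy'\,p_{y,y'}^{\otimes n}$.

Depending on whether slot $l$ follows or precedes slot $j$, the difference $p_{y,y'}-q$ equals
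$$s(\mathbf 1_{x_{i,y}}-\mathbf 1_{z_{y'}})\qquad\text{or}\qquad-s(\mathbf 1_{x_{i,-y}}-\mathbf 1_{z_{-y'}}).$$
Set $X=s^2/q(x_{i,+})\le9\theta$ and $Y=s^2/q(z_+)\le\min\{4s^2,9\theta\}$. In either case,
$$\int\frac{p_{y,y'}\,p_{\tilde y,\tilde y'}}q=1+X\mathbf 1[y=\tilde y]+Y\mathbf 1[y'=\tilde y'].$$
This set therefore contributes the factor
$$(1+X+Y)^n-(1+X)^n-(1+Y)^n+1\le n^2XYe^{n(X+Y)}\le36n^2\theta s^2e^{18n\theta}.$$

*Summing over blocks.* Substitute these factors into Eq. (14) and use $s\le2\theta B$. Since $H^2$ is subadditive over independent blocks,
$$H^2\le2n\theta+\frac{72n^2\theta^3B^3}ke^{144kn\theta}\le\frac1{72}+\frac{72e}{1000}<\frac14.$$
Total variation is at most $H<1/2$. Eq. (13) with $\mu=\theta B^2$ and $B\ge T/(8k)$ proves (b).

**(c)** At step 1, transfer $\kappa/2$ to both cells of one pair. Each class moves by $\kappa$ in total variation. The law of the data does not depend on $\omega$, so the average risk is at least $\kappa/2$.

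**(d)** Use one pair, and give each cell mass $\mu_t=2^{t-T}/3$ at time $t$. Give the reservoirs masses $\pi_t-\mu_t$ and $1-\pi_t-\mu_t$. At each step one class's prior doubles along with its cell's mass, so that class-conditional is unchanged.

No marginal depends on $\omega_1$. The labeled set contains a cell with probability at most $3\mu_0n_{\rm p}\le1/2$. Eq. (13) with one pair and $\mu=1/3$ gives risk at least $1/6$. ∎

### B.8 Proof of Corollary 1

The upper bound is Theorem 2 with $\delta=1/(2n)$. For the lower bound, apply Theorem 5 to the restriction of $\mathcal H$ to four shattered points. If $T\le n^{1/3}$, then $\sqrt{T/n}\ge T/n^{2/3}$ and part (a) suffices. Otherwise $T^2/n\ge T/n^{2/3}\ge\sqrt{T/n}$ and part (b) suffices. Both constructions have a common separator. ∎
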